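# Minimax Regret for Learning Linear Mixture Stochastic Shortest Path with Unbounded Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for the Stochastic Shortest Path (SSP) problem scale with $B_*$, the optimal cost of reaching the goal from the worst state. On the large state spaces that motivate function approximation, $B_*$ is often huge or infinite. We determine the minimax regret of linear mixture SSP with no bound on $B_*$, assuming instead that one transition changes the optimal value by at most $L$ times the smallest cost. For unit costs, dimension $d$, $K$ episodes and optimal cost $v_*$ from the initial state, the minimax high-probability regret is, up to logarithmic factors,
$$dL\sqrt{v_*K}+v_*\Big(\frac{L+1}{2}\Big)^{(1+o(1))d}.$$
The exponential term is unavoidable even with deterministic transitions. It becomes polynomial when neighbouring states can be reached from each other at bounded expected cost. Without any local condition, a learner may never finish its first episode. Given a finite $B_*$, the same algorithm recovers the bound $\tilde O(dB_*\sqrt K+d^2B_*)$ of Di et al. (2023).

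## 1 Introduction

In an SSP problem, an agent moves through an unknown stochastic environment and pays a cost at each step until it reaches a goal. An episode has no preset length. If the agent goes astray, nothing resets it, and it must reach the goal from wherever its mistakes have left it.

The minimax regret of tabular SSP is $\tilde\Theta(B_*\sqrt{SAK})$ for $B_*\ge1$, where $B_*=\sup_sV^*(s)$ (Rosenberg et al., 2020; Cohen et al., 2021; Tarbouriech et al., 2021). To handle large state spaces, Min et al. (2022) introduced linear mixture SSP and proved a lower bound of $\Omega(dB_*\sqrt K)$. Di et al. (2023) matched it, with no polynomial dependence on the smallest cost $c_{\min}$ or on the hitting time $T_*$ of the optimal policy.

These bounds still depend on the size of the environment through $B_*$. For navigation on an $n\times n$ grid, $B_*$ is of order $n$ even if the agent starts ten steps from the goal. On the infinite grid, or when draining a queue with an unlimited buffer, $B_*=\infty$ and the bounds are vacuous. A bound on $B_*$ also says that no sequence of mistakes can leave the agent more than $B_*$ from the goal, which assumes away much of the difficulty of learning without resets. We therefore ask:

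> *What is the minimax regret of linear mixture SSP when the optimal value function is unbounded?*

We answer this question under a local condition: $V^*$ changes by at most $b$ in one transition. The condition always holds with $b=B_*$. Write $L=b/c_{\min}$, $q=(L+1)/2$ and $v_*=V^*(s_{\rm init})$.

- **Upper bound.** We give an algorithm with regret $\tilde O\big(d\sqrt{bLv_*K}+v_*q^{d+o(d)}\big)$. It is given no proper policy and no reset. Its leading term also adapts to the variance of $V^*$.
- **Matching lower bounds.** Both terms are necessary, including the base $q$ and the coefficient of $d$ in the exponent.
- **A polynomial regime.** If the endpoints of every transition can be reached from each other at expected cost at most $D$, the exponential term can be replaced by a polynomial. The leading term stays optimal.
- **Impossibility in general.** Finiteness of $V^*$ alone does not let a learner finish even one episode, already for $d=2$.

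**Table 1.** Regret for linear mixture SSP, omitting logarithms. Rows that allow $B_*=\infty$ are stated for unit costs.

| Condition | Result | Regret |
|---|---|---|
| $B_*\le B$ | Min et al. (2022) | $dB\sqrt{K/c_{\min}}$ |
| | Chen et al. (2022) | $B\sqrt{dT_*K}+dB\sqrt K$ |
| | Di et al. (2023) | $dB\sqrt K+d^2B$ |
| | **Theorem 5.1** | $d\sqrt{B_*v_*K}+d^2B$ |
| Increments at most $L$ | **Theorem 5.1** | $dL\sqrt{v_*K}+v_*q^{d+O(\sqrt d\log d)}$ |
| | **Lower bound, Theorem 5.3** | $dL\sqrt{v_*K}+v_*q^{d-O(1)}$ |
| Local diameter $D$ | **Theorem 5.2** | $dD\sqrt{v_*K}+dDv_*+d^2D^4$ |
| | **Lower bound, Theorem 5.3** | $dD\sqrt{v_*K}$ |
| $V^*$ finite only | **Proposition 5.5** | $\infty$ |

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Sigma^2=x^\top\Sigma x$. The symbols $\lesssim$ and $\tilde O$ hide absolute constants and fixed powers of logarithms of $K,d,L,v_*/c_{\min}$ and $1/\delta$. In statements about the first $n$ steps they also hide powers of $\log n$.

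## 2 Related Work

**SSP with bounded values.** Regret minimization for SSP began with Tarbouriech et al. (2020). Besides the works above, Vial et al. (2022) and Chen et al. (2022) study linear SSP, and Xu et al. (2026) study posterior sampling. This literature measures regret through $B_*$ or the diameter. We know of no earlier minimax result that allows $B_*=\infty$.

**Variance-aware regression.** We use the weighted regression of Zhou and Gu (2022). Sharing one weight between the first and second moments appears in Zhang et al. (2024). Zhao et al. (2023) bound finite-horizon regret by the variance of the optimal value function, and we follow their comparison of the optimistic and optimal values.

**Local complexity and infinite state spaces.** Zanette and Brunskill (2019) use the range of $V^*$ over successor states, and Bourel et al. (2020) introduce a local diameter. Both treat finite MDPs and keep a global scale in other terms. Anselmi et al. (2022) exploit birth-and-death structure. On infinite spaces, Shah et al. (2020) study stability. Adler and Subramanian (2023) bound Bayesian average-cost regret, assuming that each candidate model's optimal policy stabilizes every other candidate.

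**Exponential transients.** Costs exponential in the dimension occur in the control of unknown linear systems (Abbasi-Yadkori and Szepesvári, 2011; Chen and Hazan, 2021; Tsiamis et al., 2022). Our rescue analysis shares with the first of these the idea that only a few directions can cause growth. In layered graph traversal, deterministic algorithms pay an exponential factor (Fiat et al., 1998), but randomized ones do not (Bubeck et al., 2022). Our lower bound holds for randomized learners.

## 3 Preliminaries

**Stochastic Shortest Path.** The state space $\mathcal S$ is countable and the action set $\mathcal A$ is finite. Each episode starts at $s_{\rm init}$ and ends at the goal $g\ne s_{\rm init}$. The costs are known and satisfy $c(s,a)\ge c_{\min}>0$ for $s\neq g$. The kernel $\mathbb P$ is unknown. We write $\mathbb Pf(s,a)$ and $\mathbb Vf(s,a)$ for the mean and variance of $f(s')$ under $s'\sim\mathbb P(\cdot|s,a)$.

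**Linear Mixture SSP.** A feature map $\phi(s'|s,a)\in\mathbb R^d$ is known. If $s\ne g$ and $\phi(s'|s,a)\neq0$ for some $a$, we call $s'$ a *successor* of $s$ and $(s,s')$ an *edge*. Let $\phi_f(s,a)=\sum_{s'}\phi(s'|s,a)f(s')$.

**Assumption 3.1.** $\mathbb P(s'|s,a)=\langle\phi(s'|s,a),\theta^*\rangle$ with $\|\theta^*\|_2\le\sqrt d$. Whenever $|f|\le1$ on the successors of $s$, the series $\phi_f(s,a)$ converges absolutely and $\|\phi_f(s,a)\|_2\le1$.

These constants lose no generality. If the seminorm $\theta\mapsto\sup_{s,a}\sum_{s'}|\langle\phi(s'|s,a),\theta\rangle|$ is finite, John's theorem, applied modulo its kernel, gives coordinates in which both bounds hold.

**Value Function.** Let $V^*(s)$ be the least expected total cost from $s$, assumed finite for every $s$. Any policy of finite cost is proper, and $V^*(s)=\min_a\{c(s,a)+\mathbb PV^*(s,a)\}$ for $s\ne g$ (Bertsekas, 2012). Let $\rho(s)$ be the least number of edges on a directed path from $s$ to $g$. A function $V$ is *$b$-Lipschitz* if $|V(s')-V(s)|\le b$ on every edge.

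**Assumption 3.2 (Bounded increments).** $V^*$ is $b$-Lipschitz for a known $b$.

Considering an edge into $g$ shows that $L=b/c_{\min}\ge1$.

**Local Diameter.** Let $V_y(s)$ be the least expected cost of reaching $\{y,g\}$ from $s$. Adapting Bourel et al. (2020), we say that the *local diameter* is at most $D$ if $V_{s'}(s)\le D$ and $V_s(s')\le D$ for every edge $(s,s')$.

For example, take nearest-neighbour motion on $\mathbb Z^k$ with unit costs, where the effect of the actions is an unknown mixture of $d$ state-dependent control maps. Suppose that at every state each direction is obtained with probability at least $3/4$ by some unknown action. Then $D=2$ is valid, while $B_*=\infty$.

**Regret.** $R_K$ is the total cost of $K$ episodes minus $Kv_*$, and is $\infty$ if some episode never ends. We write $\mathrm{Var}_K$ for the sum of $\mathbb VV^*(s,a)$ over all steps taken.

## 4 The Proposed Algorithm

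### 4.1 Algorithm Description

Let $\Theta$ be the compact set of $\theta$ with $\|\theta\|_2\le\sqrt d$ for which $\mathbb P_\theta=\langle\phi,\theta\rangle$ is a transition kernel. Let $\mathcal V_b$ be the set of nonnegative $b$-Lipschitz functions that vanish at $g$. A class $\mathcal V\subseteq\mathcal V_b$ is *$b$-admissible* if it is closed under pointwise infima. The class $\mathcal V_b$ itself is $b$-admissible.

A function $V\in\mathcal V_b$ is a *certificate* for a closed set $\mathcal C\subseteq\Theta$ if every $s\ne g$ has a pair $(a,\theta)\in\mathcal A\times\mathcal C$ with
$$c(s,a)+\mathbb P_\theta V(s,a)\le V(s).\tag{1}$$
Let $\mathrm{PLAN}(\mathcal C,\mathcal V)$ be the least certificate for $\mathcal C$ in $\mathcal V$ (Lemma 6.1). If there is no certificate, the algorithm gives up; this happens only on the failure event. We treat planning as exact and make no claim about running time.

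Set $\iota_t=\log(128t^5/\delta)$ and $\beta_t=67\sqrt d\,\iota_t$. The index $t$ counts only the steps of Algorithm 1, which we call *regular* steps.

**Algorithm 1 (CERT).** Input: a $b$-admissible class $\mathcal V$ and a rescue routine. Initialize $\Sigma_{0,1}=\Sigma_{0,2}=I$, $\mathcal C=\Theta$ and $V=\mathrm{PLAN}(\Theta,\mathcal V)$. At regular step $t$, in state $s_t$:

1. Choose $(a_t,\theta_t)\in\mathcal A\times\mathcal C$ satisfying (1).
2. Set $f_t=(V-\mathbb P_{\theta_t}V(s_t,a_t))/(2b)$, and $x_{t,l}=\phi_{f_t^l}(s_t,a_t)$ for the powers $l=1,2$.
3. Set $\sigma_t^2=\max\big\{\max_{\theta\in\mathcal C}\langle x_{t,2},\theta\rangle,\ 1/t,\ d^{-1/2}\max_l\|x_{t,l}\|_{\Sigma_{t-1,l}^{-1}}\big\}$.
4. Play $a_t$ and observe $s_t'$. For $l=1,2$ set
$$\Sigma_{t,l}=\Sigma_{t-1,l}+\sigma_t^{-2}x_{t,l}x_{t,l}^\top,\qquad\hat\theta_{t,l}=\Sigma_{t,l}^{-1}\sum_{i\le t}\sigma_i^{-2}x_{i,l}f_i^l(s_i').$$
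5. If some $\det\Sigma_{t,l}$ exceeds twice its value at the last update (or at initialization), *update*:
$$\mathcal C\leftarrow\{\theta\in\Theta:\|\theta-\hat\theta_{t,l}\|_{\Sigma_{t,l}}\le\beta_t,\ l=1,2\},\qquad V\leftarrow\mathrm{PLAN}(\mathcal C,\mathcal V).$$
6. If an update has just occurred and $V(s_t')>b$, let the rescue routine finish the episode.

The rescue routine keeps its own data from one call to the next. Its parameters are
$$\Gamma=\lceil20dL\log(e/\delta)\rceil,\qquad r=\lceil2\sqrt d\rceil,\qquad N=\Gamma^{7r+6}.$$

**Algorithm 2 (RESCUE).** Initialize once $\Lambda=I$, $\mathcal D=\Theta$ and $Z=\mathrm{PLAN}(\Theta,\mathcal V_b)$. In state $s\ne g$:

1. Choose $(a,\theta)\in\mathcal A\times\mathcal D$ satisfying (1) for $Z$. Set $f=(Z-Z(s))/b$ and $x=\phi_f(s,a)$.
2. Play $a$ and observe $s'$. If $\|x\|_{\Lambda^{-1}}>\Gamma^{-3}$, record $(x,f(s'))$.
3. After every $N$ records, *update*. Using all records $(x,y)$, set $\Lambda=I+\sum xx^\top$ and $\hat\theta=\Lambda^{-1}\sum xy$. Then set $\mathcal D=\{\theta\in\Theta:\|\theta-\hat\theta\|_\Lambda\le\Gamma^2\}$ and $Z=\mathrm{PLAN}(\mathcal D,\mathcal V_b)$.

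### 4.2 Comparison with LEVIS⁺⁺ (Di et al., 2023)

LEVIS⁺⁺ uses $B_*$ to bound the range of its regression targets. That use can be avoided by regressing increments of the value function.

It also charges $B_*$ for each change of plan, and this use is harder to remove. A wrong plan can move the agent to a harder state, where the next plan begins. As Theorem 5.3 shows, the scale of the problem can grow by a factor $q$ with every plan. Determinant doubling makes $O(d\log T)$ plans in $T$ steps. The resulting estimate $q^{O(d\log T)}$ exceeds $T$ and does not even show that an episode ends.

### 4.3 Key Techniques

**Least Lipschitz certificates.** The usual optimistic value function need not inherit the Lipschitz property of $V^*$. The least Lipschitz solution of the inequality (1) is both optimistic and Lipschitz. This is a local form of span-constrained planning (Bartlett and Tewari, 2009; Fruit et al., 2018).

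**Separating accuracy from termination.** Optimal regret needs increasingly accurate plans, whereas reaching the goal needs only a fixed accuracy. Algorithm 1 starts following a plan only at $s_{\rm init}$ or at a state of small value, so its errors do not compound. It hands over $\tilde O(d)$ episodes to the rescue routine.

**About $d$ plans in total.** Algorithm 2 keeps a doubtful plan until it has learned one direction far more accurately than necessary. This reduces the number of its updates to at most $d+\sqrt d$, which gives the sharp exponent.

## 5 Main Results

Throughout, $\delta\in(0,1)$ and $q=(L+1)/2$.

**Theorem 5.1 (Bounded increments).** Under Assumptions 3.1 and 3.2, run Algorithm 1 with $\mathcal V_b$, using Algorithm 2 for rescue. With probability at least $1-8\delta$,
$$R_K\lesssim d\sqrt{\min\{\mathrm{Var}_K,\ bLv_*K,\ B_*v_*K\}}+v_*\,q^d\,\Gamma^{O(\sqrt d)}.$$
If $b\ge B_*$, the last term can be replaced by $d^2b$.

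The last statement contains the regret bound of Di et al. (2023, Theorem 5.1).

For bounded local diameter, take $b=D$ and $L=D/c_{\min}$, and define the known class
$$\mathcal U=\{V\in\mathcal V_{11DL}:\ 4D\rho-4DL^3\le V\le4D\rho\}.$$

**Theorem 5.2 (Bounded local diameter).** Suppose Assumption 3.1 holds and the local diameter is at most a known $D$. Run Algorithm 1 with $\mathcal V_D$. For rescue, use a second copy of Algorithm 1 with class $\mathcal U$, Lipschitz constant $11DL$, and Line 6 removed. With probability at least $1-9\delta$,
$$R_K\lesssim d\sqrt{DLv_*K}+dLv_*+d^2DL^3.$$

**Theorem 5.3 (Lower bounds).** Let $L\ge2$ and $v\geq 8$ be integers. In each case below there is a family of unit-cost instances with a common feature map, satisfying Assumptions 3.1 and 3.2 with $b=L$ and $v_*=v$. Every randomized learner obeys the stated bound on some member of the family.

(a) For $d\ge2$ and $m\in[d]$, the transitions are deterministic and
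$$\Pr\Big(R_K\ge v\Big(\frac{q^m}{2L}-2\Big)\Big)\ge1-\frac{m-1}{d}.$$

(b) For $d\ge315$, $v$ a multiple of $L$ and $Kv\ge d^2L^2$, the local diameter is at most $L$ and
$$\Pr\big(R_K\ge dL\sqrt{vK}/60\big)\ge1/13.$$

Taking $m=d$ in (a) and $\delta=1/(8d^2)$ in Theorem 5.1 gives the minimax regret.

**Corollary 5.4.** Let $d,L,v,K$ be as in Theorem 5.3(b). Let $\mathfrak R$ be the infimum of the regret bounds that a learner can guarantee with probability $1-d^{-2}$ on all unit-cost instances with $b=L$ and $v_*=v$. Then
$$\Omega\big(dL\sqrt{vK}+vq^{d-O(1)}\big)\le\mathfrak R\le\tilde O\big(dL\sqrt{vK}+vq^{d+O(\sqrt d\log d)}\big).$$

Rescaling the costs in Theorem 5.3(b) gives the lower bound $\Omega(db\sqrt{v_*K/c_{\min}})$. Thus the polynomial dependence on $c_{\min}$, which is removable when $B_*$ is bounded, is necessary here.

Finally, some condition beyond finiteness of $V^*$ is required.

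**Proposition 5.5.** For every $\epsilon>0$ there is a family of unit-cost linear mixture SSPs with $d=2$, two actions, a common feature map and finite $V^*$, with the following property. Every learner, on some member, never finishes its first episode with probability at least $1-\epsilon$.

## 6 Proof Sketch

This section states the intermediate results. Complete proofs are in the appendices.

### 6.1 Analysis of Planning and Estimation

**Lemma 6.1.** If a $b$-admissible class contains a certificate for $\mathcal C$, it contains a least one. Every certificate $V\in\mathcal V_b$ satisfies $c_{\min}\rho\le V\le b\rho$.

Under Assumption 3.2, $V^*$ is a certificate for $\{\theta^*\}$. Hence
$$V^*\le LV\quad\text{for every certificate }V\in\mathcal V_b.\tag{2}$$

Let $V_t$ be the certificate in force at regular step $t$, and let $c_t=c(s_t,a_t)$. At step $t$, the operators $\mathbb P$ and $\mathbb V$ are evaluated at $(s_t,a_t)$. Put
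$$\xi_t=V_t(s_t')-\mathbb PV_t,\qquad S_n=\sum_{t\le n}\mathbb VV_t.$$
A *phase* is the set of regular steps between consecutive updates. A *segment* is the part of a phase that lies in one episode.

**Lemma 6.2.** Let $\mathcal V$ be $b$-admissible and contain a certificate $U$ for $\{\theta^*\}$. Run Algorithm 1 from arbitrary starting states, with or without Line 6. With probability at least $1-3\delta$ there are numbers $\varepsilon_t\ge0$ such that, at every regular step $n$:

1. $V_n\le U$, and at most $3d\iota_n$ updates have occurred.
2. $c_n+\mathbb PV_n\le V_n(s_n)+\varepsilon_n$.
3. $\sum_{t\le n}\varepsilon_t\lesssim d\sqrt{S_n}+d^2b$ and $\sum_{t\le n}\xi_t\lesssim\sqrt{S_n}+b$.
4. The sum of $\varepsilon_t^2$ over the steps $t\le n$ of any one phase is at most $76b^2\beta_n^2$.

### 6.2 Regret Decomposition

Write $R_K=(C-Kv_*)+C_{\rm res}$, where $C$ is the cost of the regular steps and $C_{\rm res}$ is the cost of the rescues.

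**Bounding $C$.** Part 4 of Lemma 6.2 shows that a single segment cannot carry the agent far. This leads to the following reduction.

**Lemma 6.3.** Under Assumptions 3.1 and 3.2, run Algorithm 1 with $\mathcal V_b$ and any rescue routine. There are deterministic numbers $J\lesssim d$ and $H\lesssim v_*+dbL$ such that the following holds with probability at least $1-6\delta$. The rescue routine is called at most $J$ times, always from states with $c_{\min}\rho\le H$. Moreover, with $M=\min\{B_*,LH\}$,
$$C-Kv_*\lesssim d\sqrt{bLv_*K}+d^2bL,\tag{3}$$
$$C-Kv_*\lesssim d\sqrt{\min\{\mathrm{Var}_K,B_*v_*K\}}+d^2(M+b).\tag{4}$$

**Bounding $C_{\rm res}$.** While Algorithm 2 follows a certificate $Z$, each unit of cost lowers $Z$ by about one and raises $V^*$ by at most $L$. So $V^*+LZ$ is nearly nonincreasing. When the plan starts, $Z\le V^*$, and when it ends, $V^*\le LZ$ by (2). Therefore $V^*$ grows by a factor of about $(L+1)/2$ at most.

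**Lemma 6.4.** Under Assumptions 3.1 and 3.2, the following holds with probability at least $1-2\delta$. If Algorithm 2 is called at most $J$ times, always from states with $c_{\min}\rho\le H$, then $C_{\rm res}\lesssim v_*q^d\Gamma^{O(\sqrt d)}$.

Under bounded local diameter, the true model has a certificate within a bounded distance of a known function. A change of plan within $\mathcal U$ then has only an additive cost.

**Lemma 6.5.** If the local diameter is at most $D$, then $V^*\in\mathcal V_D$, and $\mathcal U$ contains a certificate for $\{\theta^*\}$.

## 7 Conclusions

In linear mixture SSP, the global parameter $B_*$ can be replaced by the initial value and a one-step bound. The price is an additive term exponential in $d$, whose growth rate we determine, and this term becomes polynomial under bounded local diameter. Open questions include adapting to an unknown $b$, planning efficiently on infinite state spaces, and closing the gap of order $\sqrt d\log d$ in the exponent.

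## Appendix A. Analysis of Algorithm 1

Martingale increments for steps that never occur are set to zero. We often use that $x\le a\sqrt x+a'$ implies $x\le a^2+2a'$.

### A.1 Proof of Lemma 6.1

Let $\mathcal TV(s)=\min_{a\in\mathcal A,\theta\in\mathcal C}\{c(s,a)+\mathbb P_\theta V(s,a)\}$. The minimum is attained by compactness, and $\mathcal T$ is monotone. Let $V$ be the pointwise infimum of all certificates $V'$ in the class. Then $V$ is in the class, and $\mathcal TV\le\mathcal TV'\le V'$ for every $V'$. Hence $\mathcal TV\le V$.

For any certificate $V$, (1) gives each $s\ne g$ a successor with $V(s')\le V(s)-c_{\min}$. Since $V\ge0$, following such successors reaches $g$ within $V(s)/c_{\min}$ edges. The bound $V\le b\rho$ follows from the Lipschitz property along a shortest path. ∎

### A.2 Proof of Lemma 6.2

Let $\mathcal C_t$ be the set in force at step $t$. On the successors of $s_t$ we have $|f_t|\le1$. Thus $\|x_{t,l}\|_2\le1$ and $1/t\le\sigma_t^2\le1$.

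**Confidence sets.** Fix $n$ and $l$. For $t\le n$ put
$$X_t=x_{t,l}/\sigma_t,\qquad\eta_t=\mathbf 1\{\theta^*\in\mathcal C_t\}\,(f_t^l(s_t')-\mathbb Pf_t^l)/\sigma_t.$$
If $\theta^*\in\mathcal C_t$, then $\mathbb Vf_t^l\le\mathbb Pf_t^2\le\sigma_t^2$. So $\eta_t$ is conditionally centered with variance at most one. Also $|\eta_t|\le2\sqrt n$ and $\|X_t\|_2\le\sqrt n$. The third term in $\sigma_t^2$ gives $|\eta_t|\|X_t\|_{\Sigma_{t-1,l}^{-1}}\le2\sqrt d$.

Lemma D.1 with failure probability $\delta/(2n^2)$ yields
$$\Big\|\sum_{t\le n}X_t\eta_t\Big\|_{\Sigma_{n,l}^{-1}}\le66\sqrt d\,\iota_n.$$
This holds for all $n$ and $l$ with probability at least $1-2\delta$. If the indicators equal one up to step $n$, then $\|\hat\theta_{n,l}-\theta^*\|_{\Sigma_{n,l}}\le66\sqrt d\,\iota_n+\sqrt d\le\beta_n$. By induction, $\theta^*\in\mathcal C_t$ for all $t$. Thus $U$ is always a certificate, and $V_t\le U$.

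Since $\Sigma_{n,l}\preceq(1+n^2)I$, we have $\log\det\Sigma_{n,l}\le d\iota_n$. So there are at most $2d\iota_n/\log2\le3d\iota_n$ updates. This proves part 1.

**One-step errors.** Put
$$w_{t,l}=\|x_{t,l}\|_{\Sigma_{t-1,l}^{-1}}/\sigma_t,\qquad w_t=\max_lw_{t,l},\qquad u_t=\min\{1,3\beta_t\sigma_tw_t\},\qquad\varepsilon_t=2bu_t.$$
The matrix $\Sigma_{t-1,l}$ dominates its value at the last update and has at most twice the determinant. It is therefore at most twice that matrix. Hence $|\langle x_{t,l},\theta-\theta^*\rangle|\le3\beta_t\sigma_tw_t$ for all $\theta\in\mathcal C_t$. In the first phase this follows from $\operatorname{diam}\Theta\le2\sqrt d$.

As $\langle x_{t,1},\theta_t\rangle=0$, we get $|\mathbb Pf_t|\le u_t$. Together with (1), this proves part 2. We also get
$$\max_{\theta\in\mathcal C_t}\langle x_{t,2},\theta\rangle\le\mathbb Pf_t^2+u_t\le\frac{\mathbb VV_t}{4b^2}+2u_t.\tag{5}$$

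**Summing the errors.** The identity $\det\Sigma_{t,l}=(1+w_{t,l}^2)\det\Sigma_{t-1,l}$ gives $\sum_{t\le n}\min\{1,w_t^2\}\le G:=4d\iota_n$. Split the steps into three groups.

- Steps with $w_t>1$ contribute at most $G$ to $\sum u_t$.
- If $w_t\le1$ and the third term attains the maximum in $\sigma_t^2$, then $\sigma_t=w_t/\sqrt d$. These steps contribute at most $3\beta_nG/\sqrt d$.
- By Cauchy–Schwarz and (5), the other steps contribute at most $3\beta_n\sqrt{G\,(S_n/(4b^2)+2\sum u_t+\iota_n)}$.

Solving gives $\sum_{t\le n}u_t\lesssim d\sqrt{S_n}/b+d^2$. Lemma D.3(b), with failure probability $\delta$, bounds $\sum\xi_t$. This proves part 3.

Within a phase, omit the step that triggers its update. Then $\prod_t(1+w_{t,l}^2)\le2$ for each $l$, so $\sum w_t^2\le2$. Restoring the omitted step gives $\sum u_t^2\le18\beta_n^2+1\le19\beta_n^2$. This proves part 4. ∎

### A.3 Proof of Lemma 6.3

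Work on the event of Lemma 6.2 with $U=V^*$.

**Step 1: containment.** Apply Lemma D.3(a) with $\gamma=c_{\min}/4$ and a union bound over $i$. With probability at least $1-\delta$, for all $i\le n$,
$$\sum_{t=i}^n\xi_t\le\frac14\sum_{t=i}^nc_t+2bL\log(2i^2/\delta).$$
Let $i$ be the first step of the segment containing $n$. A segment starts at $s_{\rm init}$ or, by Line 6, at a state of value at most $b$. Thus $V_i(s_i)\le v_*+b$.

Sum part 2 of Lemma 6.2 from $i$ to $n$, and use $\varepsilon_t\le c_t/4+\varepsilon_t^2/c_{\min}$ with part 4. This gives
$$V_n(s_n')+\frac12\sum_{t=i}^nc_t\le v_*+79bL\beta_n^2.$$
Put $H_n=v_*+80bL\beta_n^2$. It follows that $V_n\le H_n$ at $s_n$ and at all its successors, and that the segment has so far cost at most $2H_n$.

The first $n$ steps form at most $K+3d\iota_n$ segments, so $c_{\min}n\le2(K+3d\iota_n)H_n$. The right side is polylogarithmic in $n$. The number $T$ of regular steps is therefore at most a deterministic $\bar n$ with $\log\bar n\lesssim1$.

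Set $H=H_{\bar n}$ and $J=3d\iota_{\bar n}$. Each rescue follows an update and starts at some $s_t'$, where $c_{\min}\rho\le V_t\le H$. By (2), we also have $V^*\le M$ at every $s_t$ and its successors.

**Step 2: proof of (3).** At most $K$ segments start an episode. At most $J$ others start with value at most $b$. Summing part 2 of Lemma 6.2 over all segments and applying part 3 gives
$$C-Kv_*\le Jb+\sum_{t\le T}(\varepsilon_t+\xi_t)\lesssim d\sqrt{S_T}+d^2b.\tag{6}$$
Since $\mathbb VV_t\le b^2\le bLc_t$, we have $S_T\le bLC$. Solving (6) proves (3).

**Step 3: proof of (4).** Consider the two choices
$$(h_t,z_t)=(V^*,c_t)\qquad\text{and}\qquad(h_t,z_t)=(V^*-V_t,\varepsilon_t).$$
In both cases $h_t$ is fixed within a segment, vanishes at $g$, and lies in $[0,M]$ at $s_t$ and its successors. The Bellman equation and part 2 of Lemma 6.2 give $h_t(s_t)-\mathbb Ph_t\le z_t$. Write
$$\mathbb Vh_t=[\mathbb Ph_t^2-h_t^2(s_t')]+[h_t^2(s_t')-h_t^2(s_t)]+[h_t^2(s_t)-(\mathbb Ph_t)^2].$$
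The last bracket is at most $2Mz_t$. The middle brackets sum to at most $JM^2$, because at most $J$ segments end away from $g$.

The first bracket is a martingale difference with conditional variance at most $4M^2\mathbb Vh_t$. Apply Lemma D.3(b) with $h_t$ clipped to $[0,M]$, which changes nothing on our event. These brackets sum to $\tilde O(M\sqrt{\sum\mathbb Vh_t}+M^2)$. Hence, with additional failure probability $2\delta$, both choices satisfy
$$\sum_{t\le T}\mathbb Vh_t\lesssim M\sum_{t\le T}z_t+dM^2.\tag{7}$$

Let $S^*=\sum_{t\le T}\mathbb VV^*\le\mathrm{Var}_K$. Using $\mathbb VV_t\le2\mathbb VV^*+2\mathbb V(V^*-V_t)$ and the second choice in (7),
$$S_T\lesssim S^*+M(d\sqrt{S_T}+d^2b)+dM^2.$$
Thus $S_T\lesssim S^*+d^2(M+b)^2$, and (6) becomes $C-Kv_*\lesssim d\sqrt{S^*}+d^2(M+b)$. This is the $\mathrm{Var}_K$ bound in (4). The first choice in (7) gives $S^*\lesssim MC+dM^2$. Substituting, solving and using $M\le B_*$ gives the other bound. ∎

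## Appendix B. Proofs of Theorems 5.1 and 5.2

### B.1 Proof of Lemma 6.4

**Number of updates.** For positive semidefinite $A$ we have $\det(\Lambda+A)\ge(1+\operatorname{tr}(\Lambda^{-1}A))\det\Lambda$. So each update multiplies $\det\Lambda$ by at least $N\Gamma^{-6}=\Gamma^{7r}$. After $p\le2d$ updates,
$$\Gamma^{7rp}\le\det\Lambda\le(1+pN/d)^d\le(3N)^d\le\Gamma^{7(r+1)d}.$$
Thus $p\le d+d/r<2d$. The count never reaches $2d$, so this bound holds for the total number $p$ of updates. In particular $p\le d+\sqrt d$.

**One-step errors.** Whether a step is recorded is determined before $s'$ is observed, and $|f|\le1$ on successors. By Lemma D.2 and $r+1\le3d$, with probability at least $1-\delta$ every update satisfies
$$\|\hat\theta-\theta^*\|_\Lambda\le\sqrt{21d^2\log\Gamma+2\log(1/\delta)}+\sqrt d\le\Gamma^2.$$
Then $\theta^*\in\mathcal D$ and $Z\le V^*$ throughout.

Put $\eta=1/(10d)$. The error $\mathbb PZ-\mathbb P_\theta Z=b\langle x,\theta^*-\theta\rangle$ is at most $2b$ on a recorded step. On any other step it is at most $2b/\Gamma\le\eta c_{\min}$.

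**One stretch.** Cut the calls at the updates into *stretches*. There are at most $J+2d$ stretches, each with at most $N$ recorded steps. Apply Lemma D.3(a) to $Z(s')-\mathbb PZ$ from the start of the $i$-th stretch, with $\gamma=\eta c_{\min}$ and failure probability $\delta/(2i^2)$. Set
$$\Psi=2bN+5dbL\log\big(2(J+2d)^2/\delta\big).$$
If an initial part of a stretch leads from $s$ to $\tilde s$ at cost $\kappa$, summing (1) gives
$$(1-2\eta)\kappa+Z(\tilde s)\le Z(s)+\Psi\le V^*(s)+\Psi.\tag{8}$$
In particular every stretch is finite.

The stretch has at most $\kappa/c_{\min}$ steps, so $V^*(\tilde s)\le V^*(s)+L\kappa$. By (2), also $V^*(\tilde s)\le LZ(\tilde s)$. Averaging these two inequalities and using (8),
$$V^*(\tilde s)\le\frac{V^*(s)+L(\kappa+Z(\tilde s))}{2}\le\frac{q}{1-2\eta}\big(V^*(s)+\Psi\big).$$

**All stretches.** A call starts with $V^*\le b\rho\le LH$. After $i\le p$ stretches of that call, induction gives $V^*\le(q/(1-2\eta))^i(LH+i\Psi)$. Since $(1-2\eta)^{2d}\ge3/5$, (8) shows that each stretch costs at most $2q^p(LH+2d\Psi)$. Therefore
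$$C_{\rm res}\le2(J+2d)\,q^{d+\sqrt d}\,(LH+2d\Psi).$$
The claim follows from $q,L,d\le\Gamma$, $N=\Gamma^{O(\sqrt d)}$ and $b\le Lv_*$. ∎

### B.2 Proof of Theorem 5.1

Add Lemma 6.4 to the smaller of (3) and (4). The terms $d^2bL$ and $d^2(M+b)$ are $\tilde O(v_*\Gamma^{O(1)})$ and are absorbed. If $b\ge B_*$, then $V\le V^*\le b$ after every update. So no rescue occurs, $M\le b$, and (4) gives the last claim. ∎

### B.3 Proof of Lemma 6.5

Concatenating policies gives $V_y(s)\le V_{s'}(s)+V_y(s')$. Hence every $V_y$ is $D$-Lipschitz, including $V_g=V^*$. The path argument of Lemma 6.1, applied to the target $\{y,g\}$, gives
$$\rho(s)\le\rho(y)+V_y(s)/c_{\min}.\tag{9}$$
Define
$$F(z)=2z+\frac{z^2}{DL},\qquad U_y=F(V_y)+4D\rho(y),\qquad U=\inf_yU_y.$$
Then $U\ge0$. Taking $y=s$ gives $U(s)\le4D\rho(s)$, and in particular $U(g)=0$.

**Certificate inequality.** Let $s\notin\{y,g\}$, and let $a$ be optimal for $V_y$ at $s$. The increment of $V_y$ has mean $-c(s,a)$ and absolute value at most $D$. Expanding the quadratic $F$,
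$$\mathbb PU_y(s,a)-U_y(s)\le-2c(s,a)+D/L\le-c(s,a).$$
Since $U\le U_y$, it follows that $\min_a\{c(s,a)+\mathbb PU(s,a)\}\le\inf_{y\ne s}U_y(s)$.

Choose a successor $y$ of $s$ with $\rho(y)=\rho(s)-1$. Because $F(D)\le3D$, we have $U_y(s)<U_s(s)$. So the last infimum equals $U(s)$, and (1) holds with $\theta^*$.

**Lower envelope.** With $z=V_y(s)$, (9) gives
$$U_y(s)-4D\rho(s)\ge\frac{z^2}{DL}-4Lz\ge-4DL^3.$$

**Lipschitz property.** The same display shows that only those $y$ with $z\le4DL^2$ matter in the infimum defining $U(s)$. For such $y$, and any $s'$ joined to $s$ by an edge in either direction,
$$U(s')-U_y(s)\le F(z+D)-F(z)\le11DL.$$
Hence $U\in\mathcal U$. ∎

### B.4 Proof of Theorem 5.2

By Lemma 6.5, Lemma 6.3 applies to the first copy with $b=D$. The class $\mathcal U$ is $b'$-admissible for $b'=11DL$, so Lemma 6.2 applies to the second copy.

Let $C'$ be the cost of the first $n$ steps of the second copy. At the start of each call its certificate is at most $4D\rho\le4LH$. Each update raises the certificate at the current state by at most $4DL^3$. Its sum of variances is at most $b'^2C'/c_{\min}=121DL^3C'$. Summing part 2 of Lemma 6.2 and using parts 1 and 3,
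$$C'\lesssim JLH+dDL^3+d\sqrt{DL^3C'}+d^2DL.$$
Thus $C'\lesssim dLv_*+d^2DL^3$. Since $c_{\min}n\le C'$ and the hidden factors are polylogarithmic in $n$, this also bounds $n$ polynomially. All calls therefore end, and the same bound holds for $C_{\rm res}$. Adding (3) completes the proof. ∎

## Appendix C. Proofs of the Lower Bounds

Each family below can be normalized as explained after Assumption 3.1.

### C.1 Proof of Theorem 5.3(a)

**Construction.** Let
$$\mathcal S=\{u\in\mathbb Z_{\ge0}^d:\ \max_ju_j\le L\min_ju_j\},\qquad g=0,\qquad s_{\rm init}=(v,\dots,v),\qquad\mathcal A=[d].$$
For $u\ne0$ and an action $i$, define vectors $G_i(u)$ and $F_i(u)$. Both have $i$-th coordinate $u_i-1$. For $j\ne i$,
$$G_i(u)_j=u_j+L,\qquad F_i(u)_j=\min\{u_j,L(u_i-1)\}.$$
Comparing coordinates in pairs shows that $F_i(u)\in\mathcal S$ always. It also shows that $G_i(u)\notin\mathcal S$ exactly when
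$$u_j+L>L(u_i-1)\quad\text{for some }j\ne i.\tag{10}$$
Call action $i$ a *test* if (10) holds, and a *free move* otherwise.

There are $d$ deterministic models. A free move leads to $G_i(u)$ in all of them. A test leads to $F_i(u)$ in model $i$ and leaves the state unchanged in every other model. With these kernels as the coordinates of $\phi$, model $k$ is the mixture with parameter $e_k$.

In model $k$, no step lowers $u_k$ by more than one, and action $k$ lowers it by exactly one. Also $u_k=0$ only at $g$. Hence $V^*(u)=u_k$. Every edge changes every coordinate by at most $L$; for $F_i$ this holds because $L(u_i-1)\ge u_j-L$. So $V^*$ is $L$-Lipschitz.

**Distinct tests are expensive.** Fix the learner's random seed, and consider the run in which every test leaves the state unchanged. After $t$ free moves, $n_i$ of which used action $i$,
$$u_i=v+Lt-(L+1)n_i,\qquad\max_ju_j\le v+Lt.$$
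If action $i$ is now a test, (10) gives
$$L(L+1)n_i>(L-1)(v+Lt)-2L\ge(L-1)(v-4+Lt).$$
That is, $n_i\ge\alpha(t+w)$, where $\alpha=(L-1)/(L+1)$ and $w=(v-4)/L$.

Let $t_j$ be the number of free moves made before the $j$-th distinct index is first tested. The free moves counted for distinct indices are disjoint, so $t_j\ge\alpha\sum_{i\le j}(t_i+w)$. Put $Y_j=w+\alpha\sum_{i\le j}(t_i+w)$. Then $Y_j\le t_j+w$, and hence
$$Y_j=Y_{j-1}+\alpha(t_j+w)\ge Y_{j-1}+\alpha Y_j.$$
Since $1/(1-\alpha)=q$ and $Y_0=w$, we obtain $t_m+w\ge wq^m$.

**Conclusion.** Draw $k$ uniformly from $[d]$. The run in model $k$ agrees with the run above until index $k$ is first tested, and it cannot reach $g$ earlier. With probability at least $1-(m-1)/d$, index $k$ is not among the first $m-1$ indices tested. In that case the first episode is infinite or costs at least $w(q^m-1)$.

Every other episode costs at least $v$. As $v/(2L)\le w\le v$, we get $R_K\ge v(q^m/(2L)-2)$. Averaging over the seed shows that some fixed $k$ attains the stated probability. ∎

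### C.2 Proof of Theorem 5.3(b)

We place the usual hypercube construction (cf. Min et al., 2022) on a random walk.

**Construction.** Let $n=\lfloor Kv/2\rfloor\ge Kv/3$ and $\Delta=1/(8\sqrt n)$. The states are $\mathbb Z_{\ge0}$, with $g=0$ and $s_{\rm init}=v/L$. The unknown is $z\in\{\pm1\}^{d-1}$. An action $a\in\{\pm1\}^{d-1}$ moves one step down with probability
$$\frac12+\frac1{2L}-2\Delta\,\mathrm{Ham}(a,z)\in\Big[\frac14,\frac34\Big],$$
and one step up otherwise. Here $\mathrm{Ham}$ is the Hamming distance. One further action moves up surely. The kernel is linear in $(1,z)\in\mathbb R^d$.

For $V(x)=Lx$, the gap $1+\mathbb PV(x,a)-V(x)$ equals $4L\Delta\,\mathrm{Ham}(a,z)$, or $1+L$ for the extra action. The gaps are nonnegative and vanish at $a=z$, so optional stopping gives $V^*(x)=Lx$. The local diameter is at most $L$.

If the $K$ episodes take $T<\infty$ steps, telescoping gives
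$$R_K=T-Kv=\sum_{t\le T}\mathrm{gap}_t+\mathcal M_T,\tag{11}$$
where $\mathcal M$ is a martingale whose increments have conditional variance at most $L^2$. After episode $K$, continue with further episodes and a fixed action, so that all times are defined.

**The gaps are large.** For counting Hamming errors, treat the extra action as the all-ones vector. This only underestimates its gap.

Flipping one coordinate of $z$ changes the law of the first $n$ steps by KL divergence at most $n(2\Delta)^2/(3/16)=1/3$. By Pinsker's inequality the total variation is at most $1/2$. So the expected numbers of errors in that coordinate, under the two parameters, sum to at least $n/2$.

Averaging, some $z$ has $\mathbb E\sum_{t\le n}\mathrm{Ham}(a_t,z)\ge(d-1)n/4$. This sum never exceeds $(d-1)n$, so it is at least $(d-1)n/8$ with probability at least $1/7$. In that case
$$\sum_{t\le n}\mathrm{gap}_t\ge2X,\qquad X:=L(d-1)\sqrt n/32.$$

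**The noise is smaller.** By Kolmogorov's maximal inequality, with probability at least $15/16$,
$$\max_{t\le2Kv}|\mathcal M_t|\le4L\sqrt{2Kv}\le X,$$
where the last step uses $d\ge315$. Both events hold together with probability at least $1/7-1/16>1/13$.

Suppose that they hold and $R_K<X$. Since $X\le Kv/32$, we have $T\le2Kv$. Then (11) gives $T\ge Kv-X\ge n$, and applying (11) again gives $R_K\ge2X-X$, a contradiction. Thus $R_K\ge X\ge dL\sqrt{vK}/60$. ∎

### C.3 Proof of Proposition 5.5

The unknown is the bias $p$ of a coin. An episode proceeds in stages. In stage $j$, with $\ell=\ell_j=4^{j-1}\ell_1$, the agent spends $\ell$ steps entering the bits of a number $x\in2^{-\ell}\mathbb Z\cap[0,1)$. The coin is then tossed $8^\ell$ times, once per step. If the frequency of heads is within $2\cdot2^{-\ell}$ of $x$, the goal is reached. Otherwise the next stage begins. The state records the history, so the kernel is linear in $(p,1-p)$.

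By Hoeffding's inequality, the frequency differs from $p$ by more than $2^{-\ell}$ with probability at most $2\exp(-2^{\ell+1})$. An agent that knows $p$ fails the stage with at most this probability, and the next stage costs at most $2\cdot8^{4\ell}$. The products are summable over the stages, so $V^*$ is finite everywhere.

Now draw $p$ uniformly from $[0,1]$. After $n$ tosses the posterior density is at most $n+1$, and at the start of stage $j$ we have $n+1\le2\cdot8^{\ell/4}$. Success requires either $|p-x|\le3\cdot2^{-\ell}$ or the deviation above. Any learner therefore succeeds in stage $j$ with probability at most
$$12\cdot2^{-\ell/4}+2\exp(-2^{\ell+1}).$$
For large $\ell_1$ these probabilities sum to at most $\epsilon$. Averaging gives a fixed $p$ with the required property. ∎

## Appendix D. Auxiliary Lemmas

In the first two lemmas, $X_t\in\mathbb R^d$ is predictable, $\eta_t$ is a martingale difference, and $\Sigma_n=I+\sum_{t\le n}X_tX_t^\top$.

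**Lemma D.1** (Zhou and Gu, 2022, Theorem 4.3, with $\sigma=\lambda=\epsilon=1$). Suppose that $\eta_t$ has conditional variance at most one, $|\eta_t|\le R$ with $R\geq1$, and $\|X_t\|_2\le A$. Let $\ell_n=\log(32(\log R+1)n^2/\delta)$. With probability at least $1-\delta$, for all $n$,
$$\Big\|\sum_{t\le n}X_t\eta_t\Big\|_{\Sigma_n^{-1}}\le12\sqrt{d\,\ell_n\log(1+nA^2/d)}+24\ell_n\max_{t\le n}|\eta_t|\min\{1,\|X_t\|_{\Sigma_{t-1}^{-1}}\}+6\ell_n.$$

**Lemma D.2** (Abbasi-Yadkori, Pál and Szepesvári, 2011, Theorem 2). Suppose that $\eta_t$ is conditionally $1$-sub-Gaussian, and let $\hat\theta_n=\Sigma_n^{-1}\sum_{t\le n}X_t(\langle X_t,\theta^*\rangle+\eta_t)$. With probability at least $1-\delta$, for all $n$,
$$\|\hat\theta_n-\theta^*\|_{\Sigma_n}\le\sqrt{\log\det\Sigma_n+2\log(1/\delta)}+\|\theta^*\|_2.$$

**Lemma D.3.** Let $\zeta_1,\zeta_2,\dots$ be martingale differences, possibly started at a stopping time. Let $Q_n$ be the sum of their first $n$ conditional variances. Each of the following holds for all $n$ with probability at least $1-\delta$.

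(a) If each $\zeta_t$ lies in a predictable interval of length $2b$ and $\gamma>0$ is fixed, then $\sum_{t\le n}\zeta_t\le\gamma n+b^2\log(1/\delta)/(2\gamma)$.

(b) If $|\zeta_t|\le R$, then $\sum_{t\le n}\zeta_t\lesssim\sqrt{Q_n}+R$.

*Proof.* For (a), apply Ville's inequality to the supermartingale $\exp(\lambda\sum\zeta_t-n\lambda^2b^2/2)$ with $\lambda=2\gamma/b^2$. For (b), apply it to $\exp(\lambda\sum\zeta_t-\lambda^2Q_n)$ for each $\lambda=2^{-i}/R$, $i\ge0$, with failure probability $\delta/(2(i+1)^2)$. Then take the least $i$ with $2^iR\ge\sqrt{Q_n}$, which is at most $1+\log_2n$. ∎
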